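# Monotone Iterative Learning for Uncertain Linear Systems – The Initial Improvement Needed under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a controller can learn an unknown plant safely while improving at every iteration. We consider constrained linear systems with $p$ unknown parameters that repeat a task of fixed duration and quadratic cost under arbitrary bounded disturbances. Let $\delta$ bound the effect of the disturbances on the cost, and let $\Gamma$ be the ratio of the prior model error to the disturbance bound. Suppose the initial controller has a constraint margin of order $p$ tube diameters, and a second safe controller is known to be better by a sufficiently large multiple of $p\,\delta\log\Gamma$. We construct a scheme that always satisfies the constraints and lowers the measured cost at every iteration until it settles. Its final distance from the known-model optimum is $O(p)$ times the sum of $\delta$ and a constraint-tightening term. No excitation condition is needed. Conversely, for a family of one-step tasks, an initial improvement below $p\,\delta\log\Gamma/32$ can leave every deterministic monotone scheme at a constant distance from the optimum forever. In the worst case, the required initial improvement is therefore of order exactly $p\,\delta\log\Gamma$.

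## I. INTRODUCTION

A controller that repeats a task should respect the constraints, do better at each attempt, and end close to the optimum. For known linear systems without disturbances, learning model predictive control (MPC) [2] meets all three requirements under a constraint qualification [3].

For uncertain parameters, robust adaptive MPC [4], [5] retains safety by combining tubes with set-membership estimation. The convergence results for the estimate in [6], [7] rely on persistent excitation and on random disturbances that approach their bounds. Petrenz, Köhler and Borrelli [1] combine this framework with learning MPC in order to improve performance over iterations. They prove feasibility, constraint satisfaction and an average cost bound. The approach to the known-model optimum is observed in simulation.

Related results cover parts of this goal. Robust iterative learning control gives monotone convergence under restrictions on the model uncertainty [8], [9]. Feasible and monotone experimental optimization is obtained in [10] from conditions on the plant gradients. In [11], the value of the planning problem is non-increasing, and convergence uses random noise with full support. Safe exploration reaches near-optimal performance with high probability in [12], but successive costs need not decrease.

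The difficulty is that a monotone controller can run only those experiments that it already knows to be improvements. With bounded disturbances, it cannot compensate for weak experiments by averaging.

In this paper, we show that such a controller has to buy information with cost reduction, and we determine the worst-case price. The contributions are the following:

- We construct a safe scheme in which the worst cost of each new controller is below the best cost of its predecessor. It ends near the known-model optimum, given a constraint margin and an initial improvement of order $p\,\delta\log\Gamma$ (Theorem 1). The state dimension, input dimension and task length enter only through $\delta$, $\Gamma$ and the margin.
- For a family of one-step tasks, we bound the information acquired by any deterministic monotone scheme by its cost reduction. It follows that the order $p\,\delta\log\Gamma$ cannot be improved. A final gap of order $\delta\sqrt{p/\log\Gamma}$ is also unavoidable when $p$ is large relative to $\log\Gamma$, and a second tuning of our scheme attains $O(\delta\sqrt p)$ on these tasks (Theorem 2).
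- If no improvement is known, two sufficiently different controllers with constraint margin suffice, at the price of at most one non-improving update (Corollary 1).
- The sharpest bounds use a non-convex search between iterations. For a fixed tube contraction rate below one, convex programs suffice if $O(p^2\delta)$ is added to the initial improvement and $p^2$ replaces $p$ in the margin and the gap.

Several ingredients have precedents. A performance budget is spent on learning in [13], and [14] shows that a consumable safety margin can limit the available information. Gradual expansion of a certified region is the basis of [12], [15]. Our counting argument is a variant of the determinant argument for the eluder dimension [16]. The $\sqrt p$ lower bound adapts a hiding argument for misspecified linear bandits [17].

Section II formulates the problem and Section III describes the scheme. Section IV states its guarantees, Section V gives the lower bounds, and Section VI concludes.

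*Notation:* We write $\|x\|_Q^2=x^\top Qx$ and $\mathbb B_p=[-1,1]^p$. The Minkowski sum is $\oplus$. The norm with unit ball $\mathcal K$ is $\|\cdot\|_{\mathcal K}$. Logarithms are natural unless a base is shown.

## II. PROBLEM STATEMENT

In every iteration $h=0,1,\dots$, the system

$$x_{t+1}=A_\theta x_t+B_\theta u_t+d_t,\qquad x_0=x_s, \tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and an unknown constant $\theta=\theta^*\in\mathbb R^p$, runs for $T$ steps. A trajectory is a vector $w=(x_0,\dots,x_T,u_0,\dots,u_{T-1})$. It must belong to

$$\mathcal W=\{w:(x_t,u_t)\in\mathcal Z\text{ for }t<T,\ x_T\in\mathcal X_f\},$$

where $\mathcal Z$ and $\mathcal X_f$ are compact polytopes. Its cost is

$$J(w)=\sum_{t<T}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)+\|x_T\|_P^2,\qquad Q,R,P\succ0.$$

**Assumption 1.**

- The matrices are $A_\theta=A_0+\sum_i[\theta]_iA_i$ and $B_\theta=B_0+\sum_i[\theta]_iB_i$, and $\theta^*\in\Theta_0=\bar\theta_0\oplus\eta_0\mathbb B_p$ with $\eta_0>0$.
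- The disturbances are arbitrary elements of a compact set $\mathbb D\ni0$. They may depend on the inputs and on the past.
- A gain $K$, a norm $|x|_{\mathcal P}=\max_{i\le r}|H_ix|$ and constants $\rho\ge0$, $\bar d>0$ are given. They satisfy $|(A_\theta+B_\theta K)x|_{\mathcal P}\le\rho|x|_{\mathcal P}$ for all $x$ and $\theta\in\Theta_0$, and $|d|_{\mathcal P}\le\bar d$ on $\mathbb D$.

The tube radius is $\bar s=\bar d\sum_{k=0}^{T-1}\rho^k$. Under the contraction assumption of [1], symmetrizing the tube polytope gives $\rho<1$ and $\bar s\le\bar d/(1-\rho)$.

A *plan* $v\in\mathbb R^{mT}$ defines the controller $u_t=Kx_t+v_t$. Let $w(v,d)$ be the resulting trajectory of the true system for $d\in\mathbb D^T$. The plan is *safe* if $w(v,d)\in\mathcal W$ for all such $d$. Our benchmark is

$$J^*=\min\{J(w(v,0)):w(v,0)\in\mathcal W\}.$$

Every undisturbed trajectory arises from a plan. Hence $J^*$ is a lower bound on the worst-case cost of every robustly safe controller, including nonlinear controllers that know $\theta^*$.

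Two trajectories with the same initial state and the same plan differ by an element of the space

$$\mathcal E=\{(e_0,\dots,e_T,Ke_0,\dots,Ke_{T-1}):e_0=0\}.$$

We measure such errors in tube diameters, $\|e\|=\max_t|e_t|_{\mathcal P}/(2\bar s)$. The trajectories with *margin* $k$ form the set

$$\mathcal W_k=\{w:w+e\in\mathcal W\text{ for all }e\in\mathcal E\text{ with }\|e\|\le k\}.$$

With $D(x,u)=[A_1x+B_1u,\dots,A_px+B_pu]$, define

$$\delta=\max_{w\in\mathcal W,\ e\in\mathcal E,\ \|e\|\le1}|\nabla J(w)^\top e|,\qquad 
\Gamma=\max\Big\{2,\ \max_{(x,u)\in\mathcal Z,\ \theta\in\Theta_0}\frac{|D(x,u)(\theta-\bar\theta_0)|_{\mathcal P}}{\bar d}\Big\}. \tag{2}$$

**Assumption 2.** Two plans $v^0$ and $v^+$ are known. The first satisfies $w(v^0,0)\in\mathcal W_{\sigma_0}$ with $\sigma_0>0$, and we set $J_0=J(w(v^0,0))$. The second is safe and satisfies $J(w(v^+,0))\le J_0-\Delta$.

These properties are needed only for the true system. They hold, in particular, if a robust design certifies them on $\Theta_0$. The *initial improvement* $\Delta$ may be a tiny fraction of $J_0-J^*$.

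We seek safe plans $v^h$ that end with a cost near $J^*$ and satisfy

$$\max_dJ(w(v^{h+1},d))\le\min_dJ(w(v^h,d))-\delta\qquad\text{whenever }v^{h+1}\ne v^h. \tag{3}$$

Under (3), every update lowers the measured, nominal and worst-case costs of the true system.

## III. MONOTONE ROBUST ADAPTIVE LEARNING

The scheme collects the known improvement slowly and attaches an experiment to each small step. When no informative experiment remains, it certifies either a much larger improvement or near-optimality.

### A. Set-membership estimation

For any vector $w$ of trajectory format, define the seminorm

$$|w|_\theta=\max_{t<T}|x_{t+1}-A_\theta x_t-B_\theta u_t|_{\mathcal P}/(2\bar d).$$

The non-falsified set $\Theta$ consists of all $\theta\in\Theta_0$ with $|y|_\theta\le1/2$ for every measured trajectory $y$. It is a polytope containing $\theta^*$.

Let $G_\theta g$ be the trajectory of model $\theta$ under plan $g$, with zero initial state and no disturbance. Write $G=G_{\theta^*}$ and $\hat G=G_{\hat\theta}$, where $\hat\theta\in\Theta$ is arbitrary. The seminorm

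$$\omega(g)=\max_{\theta,\theta'\in\Theta}\|(G_\theta-G_{\theta'})g\|$$

bounds the prediction error $\|(G-\hat G)g\|$. The scheme may use any seminorm $\hat\omega$ with

$$\hat\omega\le\omega\le\chi\hat\omega, \tag{4}$$

where $\chi\ge1$ is fixed. The exact choice has $\chi=1$, and Appendix A gives a tractable choice.

For a design parameter $\kappa\ge2$, set

$$\Lambda=30\kappa\sqrt p,\quad M=\chi\Lambda,\quad E=1024M,\quad\nu=\lceil\log_2M\rceil,\quad N=\nu\Big(1+\frac{p\log\Gamma}{\log\kappa}\Big). \tag{5}$$

In particular, $M\ge60$.

### B. Polytopic tube

Let $y^0=w(v^0,d^0)$ be the first measured trajectory. By linearity, $y^0+Gg=w(v^0+g,d^0)$.

**Lemma 1.** *Let Assumption 1 hold.*

*(a) For $e\in\mathcal E$ and $\theta\in\Theta_0$, we have $\|e\|\le|e|_\theta$. In particular, $\|w(v,d)-w(v,d')\|\le1$ and $\|w(v,d)-w(v,0)\|\le1/2$.*

*(b) If $w\in\mathcal W_k$, $e\in\mathcal E$ and $\|e\|\le j\le k$, then $w+e\in\mathcal W_{k-j}$ and $|J(w+e)-J(w)|\le j\delta$.*

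*(c) For $\lambda\in[0,1]$, we have $\lambda\mathcal W_k\oplus(1-\lambda)\mathcal W_l\subseteq\mathcal W_{\lambda k+(1-\lambda)l}$.*

*(d) The possible costs of a safe plan differ by at most $\delta$, and each is within $\delta/2$ of its nominal cost.*

*Proof.* For (a), iterate $|e_{t+1}|_{\mathcal P}\le\rho|e_t|_{\mathcal P}+2\bar d|e|_\theta$ from $e_0=0$. The special cases use $\theta=\theta^*$. The inclusion in (b) is the triangle inequality. The cost bounds in (b) and (d) follow by integrating (2) along a segment in $\mathcal W$. For (c), split the error between the two trajectories in proportion to their margins. ∎

The *saving* of a trajectory $y^0+z$ is

$$S(z)=J(y^0)-J(y^0+z)=L(z)-J(z),\qquad L(z)=-\nabla J(y^0)^\top z.$$

The function $S$ is known and concave, with $S(0)=0$ and $S\le L$. Throughout, $c$ denotes the saving of the most recently measured trajectory.

### C. Probing

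The scheme works in stages. Each stage has an improving direction $f$, initially $f=v^+-v^0$. It begins by applying $v^0+f/32$ and measuring $y^f$. We set $a=y^f-y^0$ and $\alpha=S(a)$. The candidate experiments form the convex set

$$\mathcal U=\{g:\ y^0+\hat Gg\in\mathcal W_M,\ \ S(\hat Gg)\ge-\alpha,\ \ L(\hat Gg)\le\alpha\}. \tag{6}$$

A direction $g\in\mathcal U$ with $\hat\omega(g)=\Lambda$ is probed by repeatedly doubling its amplitude.

**Algorithm 1: Probe of $g$**

Set $g_j=2^{j-\nu}g$ and $b_1=\hat Gg_1/2$. For $j=1,\dots,\nu$:

1. Choose $\beta\in[0,1/2]$ such that $S(b_j+16\beta a)=c+30\delta$.
2. Apply $v^0+(g_j+\beta f)/2$, measure $y$, and update $c$.
3. Set $b_{j+1}=2(y-y^0-16\beta a)$.

The vector $b_j$ predicts $Gg_j/2$. After the first step it is extrapolated from measurements, so its error stays below a constant number of tube diameters. Each step therefore consumes only $O(\delta)$ of the available improvement, whatever the value of $p$.

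### D. Overall algorithm

When no direction remains to be probed, the scheme solves the convex problem

$$\max_g\ S(\hat Gg)-E\delta\qquad\text{subject to}\qquad\hat\omega(g)\le1024\Lambda,\quad y^0+\hat Gg\in\mathcal W_{E+1}. \tag{7}$$

Let $f^+$ be a maximizer and $V$ the optimal value.

**Algorithm 2: Monotone robust adaptive learning**

1. Apply $v^0$, measure $y^0$, and set $f=v^+-v^0$.
2. Start a stage: apply $v^0+f/32$ and compute $a$ and $\alpha$.
3. Update $\Theta$, $\hat\theta$ and $\hat\omega$. If some $g\in\mathcal U$ has $\hat\omega(g)=\Lambda$, run Algorithm 1 and repeat this step.
4. Solve (7). If $V\ge128\alpha$, set $f=f^+$ and go to Step 2.
5. If $V\ge c+4\delta$, use $v^0+f^+$ in all further iterations. Otherwise, keep the last applied plan.

## IV. THEORETICAL ANALYSIS

Set $\sigma=2E+1$ and $\mu=2\kappa\sqrt p$. We call a stage *regular* if

$$y^0\in\mathcal W_\sigma,\qquad y^0+Gf\in\mathcal W,\qquad S(Gf)\ge0,\qquad\alpha\ge16M\delta. \tag{8}$$

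First, we show that a probe is safe, improves slowly, and strongly falsifies some model.

**Proposition 1.** *Let Assumption 1 hold, and let a probe start in a regular stage with $\alpha\le c\le3\alpha-57\nu\delta$. Then, at each of its steps, $\beta$ exists and the applied plan is safe. Its saving lies in $[c+3\delta,c+57\delta]$ for every disturbance, where $c$ is the value before that step. The last measured trajectory satisfies*

$$|y|_\theta>\mu+\tfrac12 \tag{9}$$

*for some $\theta$ that was non-falsified when the probe started.*

*Proof.* See Appendix B. ∎

Next, we describe the end of a stage. Let $S^*=\max\{S(Gg):y^0+Gg\in\mathcal W_\sigma\}$.

**Proposition 2.** *Let Assumption 1 hold, and let a regular stage reach Step 4. Then (7) has a solution, and*

$$y^0+Gf^+\in\mathcal W_1,\qquad S(Gf^+)\ge V\ge\min\{S^*-2E\delta,\ 128\alpha\}.$$

*Proof.* See Appendix C. ∎

Together, these propositions give the main guarantee.

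**Theorem 1.** *Let Assumptions 1 and 2 hold with*

$$\Delta\ge1000(M+N)\delta,\qquad\sigma_0\ge2050M. \tag{10}$$

*Then, for every realization of the disturbances, Algorithm 2 is well defined, all its plans are safe, and (3) holds. The plan changes at every iteration until a final plan $v^\infty$ is reached. This takes at most $N+\log((J_0-J^*)/\delta)$ updates, and*

$$\max_dJ(w(v^\infty,d))\le J^*+2050M\Big(\delta+\frac{J_0-J^*}{\sigma_0}\Big). \tag{11}$$

*Proof.* See Appendix D. ∎

The term $(J_0-J^*)/\sigma_0$ bounds the cost of tightening the constraints by one tube diameter. For fixed problem data, both terms in (11) are proportional to $\bar d$. Apart from $\rho$, the size of the prior enters the bounds only through $\log\Gamma$.

Table I lists three tunings. The constants are absolute in the first two rows and depend on $\rho$ in the third.

| Tuning | Margin and gap factor $M$ | Sufficient $\Delta/\delta$ |
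|---|---|---|
| $\chi=1$, $\kappa=2\sqrt p$ | $60p$ | $O(p\log\Gamma)$ |
| $\chi=1$, $\kappa=2$ | $60\sqrt p$ | $O(p\log(2p)\log\Gamma)$ |
| Convex programs, $\kappa=2\sqrt p$, $\rho<1$ | $O(p^2)$ | $O(p\log\Gamma+p^2)$ |

*Table I: Instances of Theorem 1.*

If no better plan is known, a single step backwards creates one.

**Corollary 1.** *Let Assumption 1 hold and set $\Delta=1000(M+N)\delta$. Suppose the nominal trajectories of two known plans $v',v''$ have margin $\sigma_0\ge2050M$, and their first inputs satisfy $\|v_0'-v_0''\|_R^2\ge4\Delta+2\delta$. Then a safe scheme starting from $v'$ attains (11), where $J_0$ is the nominal cost of one of the two plans. Its measured cost decreases at every update except at most one.*

*Proof.* Apply $v'$ and then $v''$. If the second measured cost is at least the first, set $v^0=v''$ and treat that run as Step 1 of Algorithm 2. Otherwise, start Algorithm 2 with $v^0=v'$. In both cases, at most one update up to and including Step 1 fails to improve.

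By Lemma 1(d), the other plan has nominal cost at most $J_0+\delta$. The midpoint $v^+=(v'+v'')/2$ is safe by Lemma 1(c). Its nominal cost is at most

$$J_0+\delta/2-J(G(v'-v''))/4\le J_0-\Delta,$$

because $J(G(v'-v''))\ge\|v_0'-v_0''\|_R^2$. Theorem 1 applies. ∎

## V. LOWER BOUNDS

The following example shows that a strictly positive initial improvement is not enough. Fix $p\ge1$, $\Gamma\ge\max\{p,e^4\}$ and $\Delta\in(0,1]$, and set $\bar d=\Gamma^{-1/2}$. Consider the task with $T=1$, input $u_0=(z,\zeta)\in\mathbb B_p\times[-1,1]$, and

$$x_1=\tfrac12x_0+\theta^\top z+d,\qquad x_0=2,\qquad|d|\le\bar d,\qquad\Theta_0=\eta_0\mathbb B_p,\quad\eta_0=\frac1{p\bar d}. \tag{12}$$

The state constraint is $|x_t|\le2$, and the cost is

$$J=x_0^2+x_1^2+(\bar d/p)\|z\|_2^2+\zeta^2.$$

Take $K=0$, $|x|_{\mathcal P}=|x|$ and $\rho=1/2$. Then (2) gives $\delta=8\bar d$ and the chosen $\Gamma$. The plans $v^0=(0,\sqrt\Delta)$ and $v^+=(0,0)$ satisfy Assumption 2 for every $\theta^*\in\Theta_0$, with $\sigma_0=\sqrt\Gamma/2$.

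A *scheme* is any deterministic rule that starts with $v^0$ and maps past data to the next admissible input. We call it *monotone* if one fixed criterion, either the nominal, the worst-case or the measured cost, never increases when the input changes. This must hold for all $\theta^*\in\Theta_0$ and all disturbances. Each of these requirements is weaker than (3).

Let $(z^h,\zeta^h)$ be the inputs and $y^h$ the trajectories produced when every observation is $x_1=1$. Define

$$\mathcal K_h=\operatorname{conv}\{\pm(\bar d/\eta_0)\mathbf e_1,\dots,\pm(\bar d/\eta_0)\mathbf e_p,\ \pm z^0,\dots,\pm z^h\},$$

where $\mathbf e_i$ are the unit vectors. This is the set of inputs whose effect $\theta^\top z$ is known to within $\bar d$ after iteration $h$. Its log-volume measures the information acquired.

**Theorem 2.** *Every monotone scheme for (12) has the following properties.*

*(a) Along the record $x_1=1$,*

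$$\log\frac{\operatorname{vol}\mathcal K_h}{\operatorname{vol}\mathcal K_0}\le\frac{J(y^0)-J(y^h)}{\bar d}\le\frac\Delta{\bar d}\qquad\text{for all }h. \tag{13}$$

*(b) If $\Delta<p\,\delta\log\Gamma/32$, there are $\theta^*\in\Theta_0$ and admissible disturbances such that $J(y^h)-J^*\ge1/2$ for all $h$.*

*(c) For every $\Delta\in(0,1]$, there are $\theta^*\in\Theta_0$ and admissible disturbances such that*

$$J(y^h)-J^*\ge\frac\delta8\Big(\sqrt{\frac p{8\log\Gamma}}-1\Big)\qquad\text{for all }h.$$

*Proof.* See Appendix E. ∎

In this example, $(J_0-J^*)/\sigma_0\le\delta$. Let $\Gamma\ge Cp^3$ with a sufficiently large absolute constant $C$. Then the first two tunings of Table I satisfy the margin condition, and their requirement on $\Delta$ can be met with $\Delta\le1$.

Thus a large multiple of $p\,\delta\log\Gamma$ permits a gap $O(p/\sqrt\Gamma)$, whereas a small multiple forces a gap of $1/2$. By Corollary 1, the barrier disappears if one non-improving update is allowed. It is therefore caused by monotonicity. The second tuning attains a gap $O(\delta\sqrt p)$, which matches (c) up to a factor of order $\sqrt{\log\Gamma}$ when $p\ge32\log\Gamma$.

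**Remark 1.** The conceptual problem in [1] minimizes the worst-case cost over the current parameter set. For (12), its unique solution is $z=0$, $\zeta=0$. This collects the entire known improvement at once and reveals nothing about $\theta^*$. If $\|\theta^*\|_1\ge1$, the nominal gap remains at least $1-\bar d$ forever, even when $\Delta$ is above the threshold.

## VI. CONCLUSION

Given a constraint margin, safety, improvement at every update and near-optimality can be achieved together under arbitrary bounded disturbances. An initial improvement of order $p\,\delta\log\Gamma$ is sufficient, and in the worst case it is necessary.

The lower bounds concern deterministic guarantees and use one-step tasks, so particular systems may need less. The numerical constants are large and have not been optimized. Finally, the scheme plans over the whole task between iterations. It remains open whether the short horizons of [1] can provide the same guarantees.

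## APPENDIX

### A. Computational Complexity

Within an iteration, the controller only evaluates $Kx_t+v_t$. The value $\beta$ solves a scalar quadratic equation. With $\hat\omega=\omega$, however, Step 3 of Algorithm 2 is non-convex. We now construct a tractable $\hat\omega$.

By [18], a compact set spanning a space of dimension $k\le p$ contains points $\xi_1,\dots,\xi_k$ such that each of its elements is a linear combination of them with coefficients in $[-2,2]$. These points can be found with $O(p^2\log(2p))$ linear optimizations over the set. We apply this to $\Theta-\Theta$, so the optimizations are linear programs. If $\Theta$ is a singleton, take $\hat\omega=0$.

Let $(\hat x_t,\hat u_t)$ be the components of $\hat Gg$, and define

$$\Omega(g)=\max_{\xi\in\Theta-\Theta}\ \max_{t<T}|D(\hat x_t,\hat u_t)\xi|_{\mathcal P}/(2\bar d).$$

Define $\hat\Omega$ by restricting $\xi$ to $\xi_1,\dots,\xi_k$. Then $\hat\Omega\le\Omega\le2p\hat\Omega$.

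For $\theta\in\Theta$ and $e=(\hat G-G_\theta)g$, Lemma 1(a) and Assumption 1 give

$$\|e\|\le|e|_\theta=\max_t\frac{|D(\hat x_t,\hat u_t)(\hat\theta-\theta)|_{\mathcal P}}{2\bar d}\le(1+\rho)\frac{\bar s}{\bar d}\,\|e\|.$$

Hence $\omega\le2\Omega$ and $\Omega\le\gamma_\rho\omega$, where $\gamma_\rho=2(1+\rho)\bar s/\bar d$. Therefore $\hat\omega=\hat\Omega/\gamma_\rho$ satisfies (4) with $\chi=4p\gamma_\rho$. For $\rho<1$, we have $\chi\le16p/(1-\rho)$.

This $\hat\omega$ is the maximum of at most $2rTp$ linear functions. Step 3 maximizes each of them over $\mathcal U$, which is described by linear constraints and one convex quadratic constraint. Since $0\in\mathcal U$, a maximizer with value at least $\Lambda$ can be scaled down to satisfy $\hat\omega(g)=\Lambda$. Problem (7) is a quadratic program.

### B. Proof of Proposition 1

**Part 1: Prediction and safety.** By (4), $\omega(g)\le M\le2^\nu$, so $\|b_1-Gg_1/2\|\le1$. Lemma 1(a) gives

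$$\|a-Gf/32\|\le1,\qquad\|y-y^0-G(g_j+\beta f)/2\|\le1.$$

Since $16\beta\le8$, it follows that $\|b_{j+1}-Gg_{j+1}/2\|\le2(1+8)=18$. Put

$$z(\beta)=G(g_j+\beta f)/2,\qquad\hat z(\beta)=b_j+16\beta a.$$

At every step, we then have $\|\hat z(\beta)-z(\beta)\|\le26$ for all $\beta\in[0,1/2]$.

From (6) and $\omega(g)\le M$, we obtain $y^0+Gg\in\mathcal W$. By convexity, $y^0+Gg_j\in\mathcal W$. Lemma 1(c) yields

$$y^0+z(\beta)=\tfrac12(y^0+Gg_j)+\tfrac\beta2(y^0+Gf)+\tfrac{1-\beta}2y^0\in\mathcal W_{\sigma/4}\subseteq\mathcal W_{27}.$$

The plan is therefore safe. Moreover, $|S(\hat z(\beta))-S(z(\beta))|\le26\delta$, and the saving under any disturbance is within $27\delta$ of $S(\hat z(\beta))$.

**Part 2: Existence of $\beta$.** By (2), (6), Lemma 1(b) and $M\delta\le\alpha/16$,

$$L(Gg)\le\tfrac{17}{16}\alpha,\qquad S(Gg)\ge-\tfrac{17}{16}\alpha.$$

Linearity and concavity give the same bounds for $g_j$. Since $\alpha\ge960\delta$,

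$$S(\hat z(0))\le L(Gg_j)/2+26\delta\le\tfrac{17}{32}\alpha+26\delta\le\alpha.$$

The inequality $S(Gf)\ge0$ means $J(Gf)\le L(Gf)$. Thus

$$S(Gf/2)=\tfrac12L(Gf)-\tfrac14J(Gf)\ge\tfrac14L(Gf)\ge8S(Gf/32)\ge8(\alpha-\delta).$$

The vector $z(1/2)$ is the midpoint of $Gg_j$ and $Gf/2$. By concavity,

$$S(\hat z(1/2))\ge-\tfrac{17}{32}\alpha+4(\alpha-\delta)-26\delta\ge3\alpha.$$

By continuity, $\beta$ exists whenever $c+30\delta\in[\alpha,3\alpha]$. Part 1 then places every possible saving in $[c+3\delta,c+57\delta]$. Inductively, $\alpha\le c\le3\alpha-57(\nu-j+1)\delta$ before step $j$. Hence all $\nu$ steps can be executed.

**Part 3: Information.** At the last step, set $b=y-y^0-16\beta a$. This vector has zero initial state and plan $g/2$, so $b-G_\theta g/2\in\mathcal E$.

Let $\Theta$ be the set at the start of the probe. Every $\theta\in\Theta$ satisfies $|y^0|_\theta\le1/2$, $|a|_\theta\le1$ and $|G_\theta g|_\theta=0$. If (9) failed for all $\theta\in\Theta$, Lemma 1(a) would give

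$$\|b-G_\theta g/2\|\le|b|_\theta\le\mu+9\qquad\text{for all }\theta\in\Theta.$$

As $\mu\ge4$, this implies $\omega(g)\le4(\mu+9)\le13\mu<\Lambda$. This contradicts $\omega(g)\ge\hat\omega(g)=\Lambda$. ∎

### C. Proof of Proposition 2

The feasible set of (7) contains $0$. It is compact, because $\mathcal W$ is compact and a trajectory determines its plan. Every feasible $g$ has $\omega(g)\le E$. Lemma 1(b) therefore gives $y^0+Gf^+\in\mathcal W_1$ and $S(Gf^+)\ge V$.

Let $g^*$ attain $S^*$, and put $L^*=L(Gg^*)$. For $\tau\in[0,1]$, we have $y^0+\tau Gg^*\in\mathcal W_\sigma$. The function $S(\tau Gg^*)=\tau L^*-\tau^2J(Gg^*)$ is thus maximal on $[0,1]$ at $\tau=1$. Hence $L^*\ge2J(Gg^*)$, and

$$S(\tau Gg^*)\ge\tau L^*/2\ge0\qquad\text{for }\tau\in[0,1]. \tag{14}$$

Let $\tau_0$ be the largest $\tau\in[0,1]$ with $\tau L^*\le\alpha/2$. We claim that $\hat\omega(\tau_0g^*)<\Lambda$. Otherwise, some $\tau\le\tau_0$ has $\hat\omega(\tau g^*)=\Lambda$, and so $\omega(\tau g^*)\le M$. It follows that

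$$y^0+\tau\hat Gg^*\in\mathcal W_{\sigma-M}\subseteq\mathcal W_M,\qquad S(\tau\hat Gg^*)\ge-M\delta\ge-\alpha,\qquad L(\tau\hat Gg^*)\le\alpha/2+M\delta\le\alpha.$$

Then $\tau g^*\in\mathcal U$, and Step 3 would have started another probe. This proves the claim.

Set $\tau_1=\min\{1,1024\tau_0\}$. Then $\hat\omega(\tau_1g^*)\le1024\Lambda$ and $y^0+\tau_1\hat Gg^*\in\mathcal W_{\sigma-E}=\mathcal W_{E+1}$. Thus $\tau_1g^*$ is feasible in (7).

If $\tau_1=1$, then $S(\tau_1Gg^*)=S^*$. Otherwise $\tau_0L^*=\alpha/2$, and (14) gives $S(\tau_1Gg^*)\ge256\alpha$. Consequently,

$$V\ge\min\{S^*,256\alpha\}-2E\delta.$$

The result follows from $2E\delta=2048M\delta\le128\alpha$. ∎

### D. Proof of Theorem 1

**Part 1: Number of probes.** Suppose that $k$ probes have been completed over all stages, each with the conclusions of Proposition 1. We show that

$$k\le p\log\Gamma/\log\kappa. \tag{15}$$

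The residual of model $\theta$ on a measured transition is $d_t+D(x_t,u_t)(\theta^*-\theta)$. For probe $l$, (9) therefore gives a parameter $\theta_l$, a measured pair $(x_t,u_t)\in\mathcal Z$ and a row $H_i$ with

$$|H_iD(x_t,u_t)(\theta_l-\theta^*)|>2\bar d\mu.$$

Define

$$\psi_l=(\eta_0/\bar d)\,D(x_t,u_t)^\top H_i^\top,\qquad\xi_l=(\theta_l-\theta^*)/(2\eta_0)\in\mathbb B_p.$$

Then $|\psi_l^\top\xi_l|>\mu$ and $\|\psi_l\|_2\le\|\psi_l\|_1\le\Gamma$. Both $\theta_l$ and $\theta^*$ are consistent with all earlier probes, so $|\psi_j^\top\xi_l|\le1$ for $j<l$.

Let $\Sigma_0=I/p$ and $\Sigma_l=(p\Sigma_{l-1}+\psi_l\psi_l^\top)/(p+1)$. The matrix $\Sigma_{l-1}$ is a convex combination of $\Sigma_0$ and the earlier $\psi_j\psi_j^\top$. Hence $\xi_l^\top\Sigma_{l-1}\xi_l\le1$, and the Cauchy–Schwarz inequality gives $\psi_l^\top\Sigma_{l-1}^{-1}\psi_l>\mu^2$. Therefore

$$\frac{\det\Sigma_l}{\det\Sigma_{l-1}}=\Big(\frac p{p+1}\Big)^p\Big(1+\frac{\psi_l^\top\Sigma_{l-1}^{-1}\psi_l}p\Big)\ge\frac{\mu^2}{ep}\ge\kappa^2.$$

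On the other hand, $\operatorname{tr}\Sigma_k\le\Gamma^2$, so $\det\Sigma_k\le(\Gamma^2/p)^p=\Gamma^{2p}\det\Sigma_0$. Thus $\kappa^{2k}\le\Gamma^{2p}$, which is (15).

**Part 2: Safety and decrease.** By (10) and Lemma 1, $y^0\in\mathcal W_\sigma$, and $v^0$ is safe. Whenever $y^0+Gf\in\mathcal W$, we have $y^0+Gf/32\in\mathcal W_{31\sigma/32}$. The plan of Step 2 is then safe. By concavity, its saving under any disturbance is at least

$$S(Gf)/32-\delta. \tag{16}$$

We show by induction that every stage is regular and has $\alpha\ge(16M+29N)\delta$. In the first stage, $y^0+Gf=w(v^+,d^0)\in\mathcal W$, and Lemma 1(d) gives $S(Gf)\ge\Delta-\delta$. By (10), the quantity (16) is at least $(16M+29N)\delta$.

Consider a stage with these properties, and suppose all earlier probes satisfied Proposition 1. By (15), they used at most $N-\nu$ iterations. At the start of the next probe, therefore,

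$$\alpha\le c\le\alpha+57(N-\nu)\delta\le3\alpha-57\nu\delta.$$

Thus Proposition 1 applies to this probe as well. By (15), the stage reaches Step 4, and it does so with $c\le3\alpha$.

If $V\ge128\alpha$, Proposition 2 gives $y^0+Gf^+\in\mathcal W$ and $S(Gf^+)\ge128\alpha$. By (16), the first plan of the next stage saves at least $4\alpha-\delta\ge3\alpha+3\delta$. This completes the induction and shows that $\alpha$ at least triples between stages.

If Step 5 applies $v^0+f^+$, Proposition 2 shows that this plan is safe and saves at least $V-\delta\ge c+3\delta$.

In all cases, a new plan saves at least $c+3\delta$ under every disturbance. By Lemma 1(d), its predecessor saves at most $c+\delta$ under every disturbance. This proves (3) and shows that the two plans differ.

**Part 3: Termination and final cost.** Lemma 1(d) and $J_0-J^*\ge\Delta\ge\delta$ give

$$\alpha\le J_0-J^*+\delta\le2(J_0-J^*).$$

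Initially $\alpha\ge960\delta$, and $\alpha$ triples between stages. Hence there are at most $\log((J_0-J^*)/\delta)$ stages. Adding at most $N-\nu$ probe iterations and one final update gives the stated count.

At Step 5, we have $V<128\alpha$. Proposition 2 then gives $V\ge S^*-2E\delta$. The final plan saves at least $V-\delta$ if it is $v^0+f^+$, and at least $c-\delta>V-5\delta$ otherwise. Therefore

$$\max_dJ(w(v^\infty,d))\le J(y^0)-S^*+(2E+5)\delta. \tag{17}$$

Let $v^*$ attain $J^*$. Put $\lambda=2050M/\sigma_0\le1$ and $v^\lambda=\lambda v^0+(1-\lambda)v^*$. By Lemma 1, $w(v^\lambda,0)\in\mathcal W_{2050M}$ and $w(v^\lambda,d^0)\in\mathcal W_\sigma$. The definition of $S^*$ and convexity of $J$ give

$$J(y^0)-S^*\le J(w(v^\lambda,d^0))\le J^*+\lambda(J_0-J^*)+\delta/2.$$

Inserting this into (17) and using $2E+5.5\le2050M$ proves (11). ∎

### E. Proof of Theorem 2

**Part 1: Cost of a step.** The parameters consistent with the record $x_1=1$ up to iteration $h$ form the set

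$$\Theta^h=\{\theta\in\Theta_0:|\theta^\top z^k|\le\bar d\text{ for }k\le h\}.$$

For such a $\theta$, the record is produced by the disturbances $d^k=-\theta^\top z^k$. The set $\Theta^h$ is $\bar d$ times the polar of $\mathcal K_h$. Hence

$$\max_{\theta\in\Theta^h}\theta^\top z=\bar d\,\|z\|_{\mathcal K_h}\qquad\text{for all }z. \tag{18}$$

Write $q_h=(\bar d/p)\|z^h\|_2^2+(\zeta^h)^2$, so that $J(y^h)=5+q_h$ and $q_0=\Delta$. Set $\ell_h=\|z^{h+1}-z^h\|_{\mathcal K_h}$. By (18), some $\theta\in\Theta^h$ has $\theta^\top(z^{h+1}-z^h)=\bar d\ell_h$. Monotonicity for this parameter implies

$$(b+\bar d\ell_h)^2+q_{h+1}\le b^2+q_h,$$

where $b$ depends on the criterion:

- For the nominal cost, $b=1+\theta^\top z^h$.
- For the worst-case cost, $b=1+\theta^\top z^h+\bar d$.
- For the measured cost, $b=1$, by considering the admissible continuation $d^{h+1}=d^h$.

If the input is unchanged, the inequality holds trivially. In every case $b\ge1/2$, so $\bar d\ell_h\le q_h-q_{h+1}$. Summing gives

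$$\sum_{k<h}\ell_k\le\frac{J(y^0)-J(y^h)}{\bar d}\le\frac\Delta{\bar d}. \tag{19}$$

**Part 2: Volume growth.** We claim that every full-dimensional polytope $\mathcal K=-\mathcal K$ and every point $z$ satisfy

$$\operatorname{vol}\operatorname{conv}(\mathcal K\cup\{\pm z\})\le\max\{1,\|z\|_{\mathcal K}\}\operatorname{vol}\mathcal K. \tag{20}$$

Since $0\in\mathcal K$, the hull on the left is the union of $\operatorname{conv}(\mathcal K\cup\{z\})$ and $\operatorname{conv}(\mathcal K\cup\{-z\})$. It therefore consists of $\mathcal K$ and of pyramids over the facets visible from $z$ or $-z$.

Let a facet $F$ lie in $\{x:n_F^\top x=1\}$. It is visible from at most one of the two points. Its pyramid then has volume

$$(|n_F^\top z|-1)\operatorname{vol}\operatorname{conv}(F\cup\{0\}).$$

We have $|n_F^\top z|\le\|z\|_{\mathcal K}$, and the volumes of the sets $\operatorname{conv}(F\cup\{0\})$ sum to $\operatorname{vol}\mathcal K$. This proves (20).

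Since $z^h\in\mathcal K_h$, we have $\|z^{h+1}\|_{\mathcal K_h}\le1+\ell_h$. Thus $\operatorname{vol}\mathcal K_{h+1}\le e^{\ell_h}\operatorname{vol}\mathcal K_h$. Together with (19), this proves (a).

**Part 3: Threshold.** Every $\theta^*\in\bigcap_h\Theta^h$ can produce the record $x_1=1$ forever, and then $J(y^h)\ge5$. Choosing $\zeta=0$ and $z$ as a suitable multiple of $-\operatorname{sign}(\theta^*)$ gives

$$J^*\le4+\big(1-\min\{1,\|\theta^*\|_1\}\big)^2+\bar d.$$

Consequently,

$$J(y^h)-J^*\ge\min\{1,\|\theta^*\|_1\}-\bar d\qquad\text{for all }h. \tag{21}$$

As $z^0=0$, the set $\mathcal K_0$ is a cross-polytope. Using $\Gamma\ge e^4$, we obtain

$$\frac{\operatorname{vol}(\bar d\,\mathbb B_p)}{\operatorname{vol}\mathcal K_0}=\eta_0^p\,p!\ge(\sqrt\Gamma/e)^p\ge\Gamma^{p/4}.$$

The hypothesis of (b) is $\Delta/\bar d<(p/4)\log\Gamma$. By (13), no $\mathcal K_h$ contains $\bar d\,\mathbb B_p$. So for each $h$, some $z\in\mathbb B_p$ has $\bar d\|z\|_{\mathcal K_h}>1$. By (18), some $\theta\in\Theta^h$ has $\theta^\top z>1$, and hence $\|\theta\|_1>1$.

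The sets $\Theta^h\cap\{\|\theta\|_1\ge1\}$ are nonempty, compact and nested, so they have a common point $\theta^*$. Now (21) gives a gap of at least $1-\bar d\ge1/2$, proving (b).

**Part 4: Final gap.** Set $h_0=0$. Let $h_{j+1}$ be the first $h>h_j$ with $\sum_{k=h_j}^{h-1}\ell_k>1/2$, if there is one. By (19) and $\Delta\le1$, at most $2\sqrt\Gamma$ indices are selected after $h_0$.

Put $\lambda=\sqrt{p/(8\log\Gamma)}$ and draw $\theta$ uniformly from $\{\pm\lambda\bar d/p\}^p$. Since $\Gamma\ge p$, we have $\lambda\bar d\le1$ and $\theta\in\Theta_0$. Hoeffding's inequality gives, for each $z\in\mathbb B_p$,

$$\Pr\big(|\theta^\top z|>\bar d/2\big)\le2\exp\big(-p/(8\lambda^2)\big)=2/\Gamma.$$

Since $4/\sqrt\Gamma<1$, some outcome $\theta^*$ satisfies $|\theta^{*\top}z^{h_j}|\le\bar d/2$ at every selected index.

We show by induction that $\theta^*\in\Theta^h$ for all $h$. This is clear for $h=0$. For $h>0$, let $h_j$ be the last selected index not exceeding $h$. By (18) and the induction hypothesis,

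$$|\theta^{*\top}z^h|\le\bar d/2+\bar d\sum_{k=h_j}^{h-1}\ell_k\le\bar d.$$

Thus $\theta^*$ is never falsified. Since $\|\theta^*\|_1=\lambda\bar d\le1$, inequality (21) gives a gap of at least $(\lambda-1)\bar d$, which is (c). ∎
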